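\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ee}{\varepsilon}
\newcommand{\Imax}{I_{\max}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{problem}{Problem}

\title{Exact Barriers and Worst-Case Switching\\ for the SEIR Model with an Infection Cap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Esterhuizen, L\'evine and Streif described the admissible set and the maximal robust positively invariant set (MRPI) of the SEIR model with an infection cap $\Imax$ by necessary conditions on their boundaries. We give necessary and sufficient conditions. For the perfect model, each set is determined by one constant input. For the imperfect model, in which the contact and removal rates are affine feedbacks of the proportion of infectives and the latency rate is uncertain, the MRPI is determined by bang-bang disturbances. One switch suffices if the feedback reduces the contact rate by at most one half. For any stronger reduction, $O(1+\log(1/\Imax))$ switches suffice. In the latter case the logarithmic order is attained as $\Imax\to0$ for an open set of removal and latency bounds, so the threshold of one half is sharp.

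\section{Introduction}

Set-based methods in epidemiology identify the states from which a cap on the proportion of infectives can be respected. De Lara and Sepulveda Salcedo \cite{DS} computed such a set for a vector-borne disease. For the SIR model the sets are known in closed form, see Avram, Freddi and Goreac \cite{AFG}. Breda, Della Rossa and Freddi \cite{BDF} treat an SIR model with a constant delay.

The closest work to the present paper is that of Esterhuizen, L\'evine and Streif \cite{ELS}, who applied the theory of barriers \cite{DL,EAS} to the SEIR model. The same sets appear in the predictive control scheme of \cite{SEW}. The theorem on which their analysis rests, \cite[Theorem 3.1]{ELS}, says that a boundary trajectory which meets the cap tangentially obeys a minimum or maximum principle. This is only a necessary condition, and it does not say how often the input switches. In the numerical examples of \cite{ELS}, the inputs of the perfect model never switch and the disturbance of the imperfect model switches once. What is proved there is that switches are isolated, under an additional determinant condition in the imperfect case. The possibility of chattering is left open in \cite[Remark 4.1]{ELS}.

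We strengthen these results for the SEIR model as follows. Subscripts $-$ and $+$ denote the lower and upper bounds of the contact rate $\beta$, the removal rate $\gamma$ and the latency rate $\eta$.
\begin{itemize}
\item For the perfect model, with any positive bounds, we determine both sets and their barriers exactly. The barrier inputs are constant (Theorem~\ref{thm:perfect}).
\item For the imperfect model, with any positive $C^1$ feedback satisfying $(\hat\gamma/\hat\beta)'>0$, we exclude singular arcs and chattering. If $I\hat\beta(I)$ is also nondecreasing, a one-parameter family of disturbances determines the MRPI (Theorem~\ref{thm:one}). For the affine feedback of \cite{ELS} this condition reads $\beta_+\le2\beta_-$.
\item For affine feedback with $\beta_+>2\beta_-$, disturbances with $O(1+\log(1/\Imax))$ switches determine the MRPI. This order is necessary for small caps when $\gamma_+<\beta_-$ and $\eta$ ranges over a short interval around $2\gamma_+-\gamma_-$ (Theorem~\ref{thm:log}).
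\item For affine feedback with $\gamma_+<\beta_-$ and a small cap, some curves satisfying the necessary conditions lie entirely outside the MRPI (Proposition~\ref{prop:false}).
\end{itemize}

Several of our tools are classical. The use of cumulative prevalence as a clock goes back to Kermack and McKendrick \cite{KM}. Non-monotone incidence was studied by Capasso and Serio \cite{CS}, and oscillations caused by delayed behavioural feedback by Weitz et al.\ \cite{W}. The idea that worst-case switching can pump a damped oscillation is familiar from switched systems \cite{Ma}.

Section~\ref{sec:model} sets out the model and the problems, and Section~\ref{sec:bar} collects the facts about barriers that we need. Sections~\ref{sec:perfect} and \ref{sec:imperfect} treat the perfect and imperfect models. Section~\ref{sec:log} counts switches under strong feedback. Examples and a discussion follow in Sections~\ref{sec:ex} and \ref{sec:disc}.

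\section{The Epidemic Model}\label{sec:model}

\subsection{SEIR Model}

We study the system $\dot x=f(x,u)$, $x=(S,E,I)$, given by
\begin{equation}\label{seir}
\dot S=-\beta SI,\qquad \dot E=\beta SI-\eta E,\qquad \dot I=\eta E-\gamma I.
\end{equation}
The input $u$ consists of some of the rates. Inputs are measurable and all rate bounds are positive. States with $E=I=0$ are equilibria that respect the cap, and we omit them. Put
\[
X=\{x\in\mathbb R^3_{\ge0}:E+I>0\},\quad \Pi=\{x\in X:S+E+I\le1\},\quad G=\{x\in X:I\le\Imax\},
\]
where $0<\Imax\le1$, and write $Y=E+I$.

Suppose the rates stay between positive constants. Then $X$ and $\Pi$ are positively invariant, and $I(t)>0$ for $t>0$. Since $S+Y$ decreases at rate $\gamma I$, we have $\int_0^\infty\gamma I\,dt\le S(0)+Y(0)$. The last equation of \eqref{seir} then shows that $E$ is integrable too. As $Y$ is Lipschitz, $Y(t)\to0$.

\subsection{Three Problems}

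In the \emph{perfect model}, $\eta$ is a constant and $u=(\beta,\gamma)$ takes values in $U=[\beta_-,\beta_+]\times[\gamma_-,\gamma_+]$.

\begin{problem}
For the perfect model, find the admissible set $\A$: the states from which some input keeps the solution in $G$ for all $t\ge0$.
\end{problem}
\begin{problem}
For the perfect model, find the MRPI $\M$: the states from which every input does so.
\end{problem}

In the \emph{imperfect model}, $\beta=\hat\beta(I)$ and $\gamma=\hat\gamma(I)$ are given feedbacks, and $u=\eta$ takes values in $U=[\eta_-,\eta_+]$, with $\eta_-<\eta_+$. We write
\[
b(I)=I\hat\beta(I),\qquad h(I)=I\hat\gamma(I),\qquad \sigma=\hat\gamma/\hat\beta,
\]
and assume:
\begin{itemize}
\item[(F)] $\hat\beta$ and $\hat\gamma$ are positive and $C^1$ on $[0,\Imax]$, and $\sigma'>0$ there.
\end{itemize}
The main example is the \emph{affine feedback} of \cite{ELS},
\begin{equation}\label{affine}
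\hat\beta(I)=\beta_+-B\frac I{\Imax},\qquad \hat\gamma(I)=\gamma_-+\Gamma\frac I{\Imax},\qquad B=\beta_+-\beta_-,\quad\Gamma=\gamma_+-\gamma_-,
\end{equation}
for which we always assume $B+\Gamma>0$.

\begin{problem}
Find the MRPI $\M$ of the imperfect model. Estimate the least number $N$ such that, from every state of $(G\cap\Pi)\setminus\M$, the cap is breached by some input with values in $\{\eta_-,\eta_+\}$ and at most $N$ switches.
\end{problem}

We extend the feedbacks to $[0,\infty)$ so that (F) holds everywhere. Whether a solution stays in $G$ does not depend on the extension, so neither do $\M$ and $N$. The sets for a normalised population are obtained by intersecting with $\Pi$.

\section{Barriers and Extremals}\label{sec:bar}

The \emph{barrier} of $\A$ or $\M$ is the part of its boundary in $X$ on which $I<\Imax$.

\begin{definition}
A solution in $X$ on $[0,\bar t]$, with $\bar t>0$ and $I(t)\le I(\bar t)$, is an \emph{extremal of level} $I(\bar t)$ if the solution of
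\[
\dot\lambda=-(\partial f/\partial x)^\top\lambda,\qquad\lambda(\bar t)=(0,0,1)^\top,
\]
satisfies, almost everywhere,
\begin{equation}\label{pmp}
\lambda^\top f(x,u)=\max_{u'\in U}\lambda^\top f(x,u')=0.
\end{equation}
In Problem 1 the maximum is replaced by a minimum.
\end{definition}

In these terms, \cite[Theorem 3.1]{ELS} says that a barrier trajectory reaching the cap tangentially in finite time is an extremal of level $\Imax$. We shall use Pontryagin's principle with free endpoint and free final time \cite{P}: if an input and a time $\bar t>0$ maximise $I(\bar t)$ over all inputs and times, then the solution is an extremal.

For the imperfect model, let $V(x)$ be the supremum of $I(t)$ over all inputs and all $t\ge0$, starting from $x$. Thus $\M=\{V\le\Imax\}$. For constant rates, let $P_{\beta,\gamma,\eta}(x)=\sup_{t\ge0}I(t)$.

\begin{lemma}\label{lem:V}
The supremum $V$ is attained and is continuous on $X$. Moreover, $I(t)\le V(x(t))\to0$, uniformly over inputs and over compact sets of initial states in $X$. The same holds for $P_{\beta,\gamma,\eta}$.
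\end{lemma}
\begin{proof}
Let $\Psi=Y+\max\{S-\sigma(0),0\}$. Its derivative is $-h(I)$ while $S>\sigma(0)$, and $b(I)(S-\sigma(I))\le0$ afterwards. Hence $\Psi$ is nonincreasing and $V\le\Psi$.

If $\lim S>\sigma(0)$, then $\dot Y=b(I)(S-\sigma(I))>0$ for large $t$, which contradicts $Y\to0$. So $\Psi(x(t))$ decreases to zero. The inputs form a weak-$*$ compact set. Since $f$ is affine in $\eta$, the solution on bounded time intervals depends continuously on the input and the initial state. Dini's theorem now gives uniform convergence. Locally in $x$, therefore, $V$ is the maximum of a continuous function over a fixed compact set of inputs and times. We used only $\sigma\ge\sigma(0)$, so constant rates are covered as well.
\end{proof}

\section{Admissible Set and MRPI for the Perfect Model (Problems 1 and 2)}\label{sec:perfect}

We first compare solutions at equal values of cumulative prevalence.

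\begin{proposition}\label{prop:comp}
Let $x$ and $\tilde x$ solve \eqref{seir} from the same point of $X$, with measurable rates lying between positive constants. Suppose that, for all $t$ and $t'$,
\[
\beta(t)\le\tilde\beta(t'),\qquad\gamma(t)\ge\tilde\gamma(t'),\qquad\eta(t)\le\tilde\eta(t').
\]
Then $\sup I\le\sup\tilde I$.
\end{proposition}
\begin{proof}
Parametrise each solution by its own $\tau=\int_0^tI$, with ranges $[0,\tau_\infty)$ and $[0,\tilde\tau_\infty)$. Then
\[
Y(\tau)=Y(0)+S(0)\Big(1-\exp\Big(-\int_0^\tau\beta\Big)\Big)-\int_0^\tau\gamma,\qquad
\frac{d}{d\tau}\frac{I^2}2=\eta(Y-I)-\gamma I.
\]
The first formula gives $0<Y\le\tilde Y$ on the common range. Since $\tilde Y\to0$ at $\tilde\tau_\infty$, it follows that $\tau_\infty\le\tilde\tau_\infty$. Wherever $I>\tilde I$ we have $0\le Y-I\le\tilde Y-\tilde I$, so $I^2-\tilde I^2$ is nonincreasing there. It starts at zero, and hence $I\le\tilde I$ on $[0,\tau_\infty)$.
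\end{proof}

\begin{theorem}\label{thm:perfect}
Consider the perfect model. Let $(\bar\beta,\bar\gamma)$ be $(\beta_-,\gamma_+)$ for $\A$ and $(\beta_+,\gamma_-)$ for $\M$, and let $P=P_{\bar\beta,\bar\gamma,\eta}$.
\begin{itemize}
\item[(i)] The set in question equals $\{P\le\Imax\}$.
\item[(ii)] Along every extremal, $\gamma=\bar\gamma$ almost everywhere. Also $\beta=\bar\beta$ almost everywhere, unless $S\equiv0$, in which case $\beta$ has no effect.
\item[(iii)] A point of $X$ with $I<\Imax$ is on the barrier if and only if the constant input $(\bar\beta,\bar\gamma)$ takes it, within $G$, to
\[
\mathcal T=\{0\le S<\bar\gamma/\bar\beta,\ E=\bar\gamma\Imax/\eta,\ I=\Imax\}.
\]
Near such a point, $P$ is real analytic and $\partial P/\partial E>0$.
\end{itemize}
\end{theorem}
\begin{proof}
Part (i) follows from Proposition~\ref{prop:comp}.

For (ii), put $q=\lambda_3-\lambda_2$. The identity $\lambda^\top f=0$ turns the third adjoint equation into
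\[
\dot\lambda_3=-\beta S(\lambda_2-\lambda_1)+\gamma\lambda_3=\eta Eq/I.
\]
Since $\dot\lambda_2=-\eta q$, we get $\dot q=\eta(1+E/I)q$. Thus $q>0$ on $(0,\bar t]$, so $\lambda_2>0$ on $[0,\bar t)$ and $\lambda_3>0$. The function $\lambda_2-\lambda_1$ vanishes at $\bar t$ and has derivative $\beta I(\lambda_2-\lambda_1)-\eta q$, so it is positive before $\bar t$. The coefficients of $\beta$ and $\gamma$ in $\lambda^\top f$ are $SI(\lambda_2-\lambda_1)$ and $-I\lambda_3$. This proves (ii).

For (iii), apply the constant input. At a critical point of $I$ we have $\ddot I=\eta I(\bar\beta S-\bar\gamma)$. If this vanishes, the third derivative is $\eta\bar\beta I\dot S<0$. Hence every local maximum at a positive time has $S<\bar\gamma/\bar\beta$ and is nondegenerate. Any later critical point would again be a nondegenerate maximum, so there is none.

A barrier point has $P=\Imax$ by continuity, so its solution reaches $\mathcal T$ within $G$. Conversely, suppose the solution does so at time $\bar t$. Then $P=\Imax$, and $\bar t$ is the unique maximiser. By Lemma~\ref{lem:V} and the implicit function theorem, $P$ is analytic near the initial point, where its gradient is $\lambda(0)$. Along this solution $\lambda^\top f$ is constant and equals $\dot I(\bar t)=0$. The calculation for (ii) therefore gives $\partial P/\partial E=\lambda_2(0)>0$, so the point is on the barrier.
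\end{proof}

\begin{remark}
Suppose $\beta$ and $\gamma$ are controlled while $\eta(t)\in[\eta_-,\eta_+]$ is unknown. By Proposition~\ref{prop:comp}, some strategy guarantees the cap exactly when $P_{\beta_-,\gamma_+,\eta_+}(x)\le\Imax$, and the constant input $(\beta_-,\gamma_+)$ then does so.
\end{remark}

\section{MRPI for the Imperfect Model (Problem 3)}\label{sec:imperfect}

\subsection{Reduction of the Adjoint System}

Along an extremal, set
\[
\mu=\lambda_2,\qquad q=\lambda_3-\lambda_2,\qquad p=S(\lambda_2-\lambda_1),\qquad\alpha=\eta+h'(I).
\]
The adjoint equation and \eqref{pmp} become
\begin{gather}
\dot\mu=-\eta q,\qquad\dot p=-\eta Sq,\qquad\dot q=-b'p+h'\mu+\alpha q,\qquad(\mu,p,q)(\bar t)=(0,0,1),\label{adj}\\
bp-h\mu+q\dot I=0.\label{ham}
\end{gather}
The maximum in \eqref{pmp} is continuous in time, so it vanishes everywhere. At $\bar t$ this gives $\eta_+E=h(I)>0$. Hence $(S(0),E(0))\ne(0,0)$ and $E>0$ on $(0,\bar t]$. Therefore
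\begin{equation}\label{law}
\eta=\eta_+\ \text{ where } q>0,\qquad\eta=\eta_-\ \text{ where } q<0.
\end{equation}

\begin{proposition}\label{prop:finite}
Under (F), every extremal is bang-bang with finitely many switches. At each zero of $q$ in $(0,\bar t)$ we have $\mu\ne0$, and $q$ changes sign, upwards if $\mu>0$ and downwards if $\mu<0$.
\end{proposition}
\begin{proof}
Let $w=q/b$, and eliminate $p$ by \eqref{ham}. Since $\sigma=h/b$, we obtain the closed system
\begin{equation}\label{red}
\dot\mu=-\eta b\,w,\qquad\dot w=\sigma'\mu+\alpha w.
\end{equation}
Its coefficients are bounded, so $(\mu,w)$ extends to $[0,\bar t]$ and never vanishes. The function $w\exp(-\int_0^t\alpha)$ is $C^1$, and its derivative has the sign of $\mu$. Its zeros are therefore simple and finite in number.
\end{proof}

\subsection{Nondecreasing Incidence}

For $T\ge0$, let $\eta^T$ be the input equal to $\eta_-$ on $[0,T)$ and to $\eta_+$ afterwards.

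\begin{theorem}\label{thm:one}
Assume (F) and $b'\ge0$ on $[0,\Imax]$. For affine feedback the latter means $\beta_+\le2\beta_-$. Then every extremal of level $\Imax$ has an input of the form $\eta^T$, and
\[
\M=\{x\in G:\text{ for every $T\ge0$, the solution with input $\eta^T$ stays in $G$}\}.
\]
In particular $N\le1$. A point of $\M$ with $I<\Imax$ is on the barrier if and only if one of these solutions touches the cap.
\end{theorem}
\begin{proof}
Extend $b$ and $\sigma$ affinely beyond $\Imax$, so that the hypotheses hold on $[0,\infty)$. Consider an extremal of any level. Equation \eqref{ham} reads $bp=\eta E\mu-\dot I\lambda_3$. Hence
\[
-\dot\mu=-\eta\mu+\eta\lambda_3,\qquad
-\dot\lambda_3=\frac{b'}b\,\eta E\,\mu-\Big(h'+\frac{b'}b\dot I\Big)\lambda_3.
\]
In backward time this linear system has nonnegative off-diagonal entries and starts at $(0,1)$. Thus $\lambda_3>0$ on $(0,\bar t]$ and $\mu>0$ on $[0,\bar t)$. By Proposition~\ref{prop:finite}, $q$ crosses zero only upwards, so the input is some $\eta^T$.

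If $x\in G\setminus\M$, then $V(x)>\Imax$ is attained by an extremal, and so some $\eta^T$ breaches the cap. This proves the formula for $\M$. Likewise, a barrier point has $V=\Imax$, and this value is attained by some $\eta^T$. Conversely, suppose a solution from a point of $\M$ with $I<\Imax$ touches the cap at $\bar t$. It is an extremal, and $\partial I(\bar t)/\partial E(0)=\mu(0)>0$. A small increase of $E(0)$ thus leads out of $\M$.
\end{proof}

\section{Further Results on the Number of Switches}\label{sec:log}

We now treat the affine feedbacks not covered by Theorem~\ref{thm:one}.

\begin{theorem}\label{thm:log}
Consider the imperfect model with affine feedback and $\beta_+>2\beta_-$.
\begin{itemize}
\item[(i)] There is a constant $C$, depending only on the six rate bounds, such that $N\le C(1+\log(1/\Imax))$. The same bound holds for the number of switches of every extremal of level $\Imax$ in $\Pi$.
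\item[(ii)] Assume also $\gamma_+<\beta_-$, and put $\eta_0=2\gamma_+-\gamma_-$. There is $\delta_0>0$ such that, whenever
\[
\eta_0-\delta_0\le\eta_-<\eta_0<\eta_+\le\eta_0+\delta_0,
\]
there is $c_0>0$ for which $N\ge c_0\log(1/\Imax)$ for all sufficiently small $\Imax$.
\end{itemize}
\end{theorem}

Together with Theorem~\ref{thm:one}, this identifies the threshold.

\begin{corollary}
Fix the bounds $\beta_\pm,\gamma_\pm$ of an affine feedback, with $\gamma_+<\beta_-$. Then $N$ is bounded over all caps and all intervals $[\eta_-,\eta_+]$ if and only if $\beta_+\le2\beta_-$, and in that case $N\le1$.
\end{corollary}

\subsection{Rescaled Model}

Put $\ee=\Imax$ and $(e,i,y)=(E,I,Y)/\ee$. From now on $b(i)=i(\beta_+-Bi)$, $h(i)=i(\gamma_-+\Gamma i)$ and $\sigma=h/b$. We fix an extension of the feedback, as a function of $i$, that remains affine on $[0,1+\zeta]$ for some $\zeta>0$. The model becomes
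\begin{equation}\label{scaled}
\dot S=-\ee bS,\qquad\dot e=bS-\eta e,\qquad\frac{di}{dt}=\eta e-h,
\end{equation}
and \eqref{adj}--\eqref{red} hold with $i$ in place of $I$. With
\[
a=\beta_+S-\gamma_-,\qquad c=BS+\Gamma,
\]
we have $\dot y=i(a-ci)$.

The affine form gives a second closed adjoint system. Let $r=Bp+\Gamma\mu$ and $v=q/i$. Using \eqref{adj}, \eqref{ham} and the identities $b/i-b'=Bi$ and $h'-h/i=\Gamma i$, we find
\begin{equation}\label{rv}
\dot r=-\eta c\,i\,v,\qquad\dot v=r+\alpha v.
\end{equation}

We call \eqref{scaled} with $\ee=0$ the \emph{frozen system}. When $a>0$, put
\[
i_*=a/c,\qquad h_*=h(i_*),\qquad g(i)=h(i)-Sb(i)=c\,i(i-i_*).
\]
Then $\dot y=-g(i)$. For constant $\eta$, the only equilibrium of the frozen system with $i>0$ is $(e,i)=(h_*/\eta,i_*)$, and the energy
\begin{equation}\label{energy}
W=\frac\eta2\Big(y-i_*-\frac{h_*}\eta\Big)^2+\int_{i_*}^ig
\quad\text{satisfies}\quad
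\dot W=-g(i)\big(\eta(i-i_*)+h(i)-h_*\big)\le0.
\end{equation}

\subsection{Extremals of the Frozen System}

The next lemma is the main step towards the upper bound. Its integral is the sensitivity of the final peak to the frozen value of $S$.

\begin{lemma}\label{lem:frozen}
Let $a>0$. Consider a bounded solution of the frozen system on $(-\infty,0]$ with $\inf i>0$ and $i\le1=i(0)$. Suppose $(\mu,q)$ satisfies
\begin{equation}\label{fadj}
\dot\mu=-\eta q,\qquad\dot q=g'\mu+\alpha q,\qquad q\frac{di}{dt}=g\mu,\qquad(\mu,q)(0)=(0,1),
\end{equation}
and tends to zero exponentially as $t\to-\infty$. Suppose also that \eqref{law} holds, and that the zeros of $q$ are isolated, with sign changes as in Proposition~\ref{prop:finite}. Then $\int_{-\infty}^0b\mu\,dt>0$.
\end{lemma}
\begin{proof}
We have $i_*\le1$, since otherwise $\dot y$ would be bounded below by a positive constant. Call a maximal interval of constant $\eta$ an \emph{arc}.

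\emph{Step 1: $q(i-i_*)\ge0$.} Since $(\mu,q)\ne0$, the third equation of \eqref{fadj} gives $(di/dt,g)=m(\mu,q)$ for a scalar function $m$. On each arc, the solution is either at rest or has nowhere zero velocity. So $m$ is either identically zero or of one strict sign there, including its limits at finite endpoints. As $qg=mq^2$, it suffices to exclude $m<0$.

At a switch, $q=0$ forces $i=i_*$. The one-sided values of $m$ then have the signs of those of
\[
D=\operatorname{sign}(\mu)\,(e-h_*/\eta).
\]
The switch is from $\eta_-$ to $\eta_+$ if $\mu>0$, and in the other direction if $\mu<0$. In both cases $D$ jumps up by $\Delta=h_*(1/\eta_--1/\eta_+)>0$. Also, $W=\eta D^2/2$ at a switch. By \eqref{energy}, on an arc between two switches $|D|$ is at least as large at the start as at the end.

Suppose $m<0$ on some arc. Then $m<0$ on all earlier arcs, and going backwards $D$ decreases by at least $\Delta$ per switch. Since $e$ is bounded, there is a first arc, unbounded to the left, with $m<0$. By LaSalle's principle its backward limit set is the equilibrium, where $W=0$. As $W$ is nonnegative and nonincreasing, the solution is at rest on this arc. This contradicts $m<0$.

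\emph{Step 2: the case $b'(i_*)\ge0$.} On the last arc $q>0$, so $\mu>0$ there for $t<0$. On the preceding arc, if there is one, $i\le i_*$ by Step 1, and so $b'(i)\ge0$. The pair $(\mu,\lambda_3)$, where $\lambda_3=\mu+q$, is positive at the right endpoint and satisfies
\[
-\dot\mu=-\eta\mu+\eta\lambda_3,\qquad-\dot\lambda_3=Sb'\mu-h'\lambda_3.
\]
It therefore stays positive in backward time. A switch at the left endpoint would require $\mu<0$, so this arc is unbounded. Thus $\mu>0$ for all $t<0$, and the conclusion follows.

\emph{Step 3: the case $b'(i_*)<0$.} Put
\[
u=\frac i{i_*},\qquad\rho=\frac{Bi_*}{\beta_+}\in(\tfrac12,1),\qquad\delta=\frac{\Gamma i_*^2}{h_*}\in[0,1),\qquad k=(1-\rho)(1+\delta).
\]
Then $b=\beta_+i_*u(1-\rho u)$, $g=ci_*^2u(u-1)$ and $h=h_*((1-\delta)u+\delta u^2)$. Define
\[
Z_0=\frac12-\frac{\rho+k}3,\qquad Z(u)=Z_0(1+u)+\frac{2k-\rho}3u^2,\qquad
\varphi(i)=\frac{\beta_+}c\frac{Z(u)}u,\qquad\kappa=\frac{\beta_+k}{ci_*}.
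\]
The derivative of $(u-1)Z(u)$ is $u(1-\rho u)+2ku(u-1)$, so $(\varphi g)'=b+2\kappa g$. This gives $\varphi(1)>0$ if $i_*<1$. If $i_*=1$, the same follows from $Z(1)=1-\rho$. Using \eqref{fadj} and $\eta y=di/dt+h+\eta i$, we obtain
\begin{equation}\label{ident}
\frac d{dt}(q\varphi+\kappa\mu y)=b\mu+q(\eta\psi_1+\psi_2),\qquad
\psi_1=\varphi-\kappa i,\quad\psi_2=h'\varphi-\kappa h.
\end{equation}
Up to positive constant factors, $\psi_1$ and $\psi_2$ are $\chi_1$ and $(1-\delta)\chi_1+\delta\chi_2$, where $\chi_1=Z/u-ku$ and $\chi_2=2Z-ku^2$. The choice of $k$ gives $\psi_2(i_*)=0$. Write $[\chi]=(\chi(u)-\chi(1))/(u-1)$. Then
\[
[\chi_1]=-\frac{Z_0}u-\frac{\rho+k}3,\qquad[\chi_2]=1-2\rho-\frac{2\rho-k}3(u-1).
\]
Since $k\le2(1-\rho)$ and $\rho>\frac12$, we have $Z_0>0$ and $k<2\rho$. Both quotients are thus negative for $u>1$. For $0<u<1$,
\[
[\chi_1]\le-\frac12,\qquad[\chi_2]\le\frac{3-4\rho-k}3\le\frac{2(1-\rho)-k}3\le\frac{1-\delta}6.
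\]
Hence $[\chi_1]\le0$ and $(1-\delta)[\chi_1]+\delta[\chi_2]\le0$ in both ranges. By Step 1,
\[
q(\eta\psi_1+\psi_2)\le\psi_1(i_*)\,\eta q=-\psi_1(i_*)\dot\mu.
\]
Now integrate \eqref{ident}. Since $\mu(0)=\mu(-\infty)=0$, we get $\int_{-\infty}^0b\mu\,dt\ge\varphi(1)>0$.
\end{proof}

\subsection{Upper Bound}

\begin{proof}[Proof of Theorem~\ref{thm:log}(i)]
We first bound the switches of extremals, uniformly over any compact set of positive rate bounds satisfying $\beta_+>2\beta_-$, $\gamma_-\le\gamma_+$ and $\eta_-<\eta_+$. Suppose this fails. Then there is a sequence of extremals in $\Pi$, each with its own cap and level $\ee$ and with $n$ switches, such that $n/(1+\log(1/\ee))\to\infty$. We suppress the sequence index and shift time so that $\bar t=0$. Passing to a subsequence, we assume that the rate bounds converge and $S(0)\to\bar S$. Constants below do not depend on the index. Put $s(t)=\int_t^0i$.

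\emph{Step 1: spacing of switches.} Let $t'<t''$ be consecutive zeros of $v$. By \eqref{rv},
\[
v(t)=-\int_t^{t''}r(\tau)\exp\Big(-\int_t^\tau\alpha\Big)d\tau.
\]
So $r$ has a zero in $[t',t'']$, and $\max|v|\le\max|r|/\eta_-$ on this interval. Integrating the first equation of \eqref{rv} from that zero gives
\[
t''-t'\ge\int_{t'}^{t''}i\ge d:=\frac{\eta_-}{\eta_+(B+\Gamma)}.
\]
Let $t_*$ be the second switching time and $\ell=s(t_*)$. Then $(n-2)d\le\ell\le1/(\ee\gamma_-)$. It follows that $\ee\to0$ and $\ell/\log(1/\ee)\to\infty$.

\emph{Step 2: bounds on the state.} The ratio $\xi=e/i$ satisfies $\dot\xi\le\beta_++\gamma_+\xi-\eta_-\xi^2$. After a time $d$ it is therefore bounded independently of its initial value. Thus
\[
i\le y\le Ci,\qquad|di/dt|\le Ci\qquad\text{on }[t_*,0].
\]
We have $0\le S-S(0)\le\ee\beta_+s$. On bounded ranges of $s$, therefore, $a$ and $c$ converge uniformly to constants $\bar a$ and $\bar c$. Also $dy/ds=ci-a$.

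We claim that $\bar a>0$. Otherwise $\bar c/C-\bar a>0$, because $\bar c=0$ forces $\bar S=0$ and $\bar a<0$. Then $y$, which starts at $y\ge1$, grows at least linearly over arbitrarily long ranges of $s$. This contradicts $y\le C$. Hence $\bar a$, $\bar S$ and $\bar c$ are positive, and eventually $c\ge\bar c/2$ along the whole extremal.

Put $i_*=\bar a/\bar c$. On each fixed range of $s$ we eventually have $y\ge i_*/2$. Indeed, once $y<i_*/2$ we would have $dy/ds\le cy-a\le-\bar a/3$, and $y$ would reach zero at a bounded value of $s$. So eventually $i\ge i_0:=i_*/(2C)$ on each fixed range of $s$. Since $s(t)\le|t|$, the same holds on each fixed time interval.

\emph{Step 3: backward decay of the adjoint.} For $\theta>0$, let
\[
Q=r^2/c+\eta iv^2+\theta irv.
\]
This function is continuous at switches, where $v=0$. Between switches we use \eqref{rv}, $\dot c\le0$, $di/dt\ge-h\ge-\alpha i$ and Step 2 to get
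\begin{align*}
\frac d{dt}\big(r^2/c+\eta iv^2\big)&\ge\eta\Big(2\alpha i+\frac{di}{dt}\Big)v^2\ge\eta_-^2iv^2,\\
\frac d{dt}(irv)&=ir^2+\Big(\frac{di}{dt}+\alpha i\Big)rv-\eta ci^2v^2\ge i\big(\tfrac12r^2-Cv^2\big).
\end{align*}
For a small fixed $\theta$, $Q$ is comparable to $r^2+iv^2$, and $\dot Q\ge2\omega iQ$ for some $\omega>0$. As $Q(0)=\eta_+$,
\begin{equation}\label{decay}
|r|+|q|\le C\exp(-\omega s)\qquad\text{on }[t_*,0].
\end{equation}

\emph{Step 4: a vanishing integral.} Let $\nu=\mu-r/c$. Then $\nu(0)=0$, and $\dot r=c\dot\mu$ gives
\[
\nu(t)=\ee B\int_t^0\frac{bSr}{c^2}.
\]
In particular $|\nu|\le C\ee$, by \eqref{decay} and $b\le\beta_+i$. At $t_*$, equation \eqref{ham} gives $p=\sigma\mu$, so $r=(B\sigma+\Gamma)\mu$. Thus $|\nu(t_*)|\le C|r(t_*)|\le C\exp(-\omega\ell)=o(\ee)$, and
\begin{equation}\label{zero}
\int_{t_*}^0\frac{bSr}{c^2}\,dt\longrightarrow0.
\end{equation}

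\emph{Step 5: passage to the limit.} We have $t_*\to-\infty$. Along a subsequence, $(e,i,r,q)$ converges locally uniformly on $(-\infty,0]$ and $\eta$ converges weak-$*$. Since $\nu\to0$ and $B(p-S\mu)=-c\nu$, the limits satisfy $r=\bar c\mu$ and $p=\bar S\mu$.

The limit is therefore a bounded solution of the frozen system, with $S=\bar S$ and $i_0\le i\le1$, for which \eqref{fadj} and \eqref{law} hold. The equation $\dot v=\bar c\mu+\alpha v$ also passes to the limit. It shows that the zeros of $q$ are isolated and have the required sign changes. Exponential decay follows from \eqref{decay}.

For fixed $T$, the part of \eqref{zero} over $t<-T$ is eventually at most $C\exp(-\omega i_0T)$ in absolute value. Hence the limit satisfies $\int_{-\infty}^0b\mu\,dt=0$. This contradicts Lemma~\ref{lem:frozen} and proves the bound for extremals.

\emph{Step 6: the bound on $N$.} Let $x\in(G\cap\Pi)\setminus\M$, and choose $L$ with $\ee<L<\min\{V(x),(1+\zeta)\ee\}$. Apply $\eta_-$ until $V(x(t))=L$, which happens by Lemma~\ref{lem:V}. Then either $I=L$ already, or an extremal of level $L$ starts from this point. On $[0,L]$ the feedback has the form \eqref{affine} with cap $L\le1$, and with $\beta_-,\gamma_+$ replaced by $\hat\beta(L),\hat\gamma(L)$. These bounds lie in a compact set of the kind considered above, independent of $\ee$. So the cap is breached with at most $1+C(1+\log(1/L))$ switches.
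\end{proof}

\subsection{Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:log}(ii)]
Put $S_0=3\gamma_+/(2\beta_+)$ and $S_1=\gamma_+/\beta_-$, so that $\sigma(0)<S_0<S_1=\sigma(1)<1$. Write $z=(e,i)$. For $S\in[S_0,S_1]$, let $z_*(S)=(h_*/\eta_0,i_*)$ be the frozen equilibrium for $\eta_0$. Here $i_*=\sigma^{-1}(S)$ increases to $1$ at $S_1$. The linearisation at $z_*(S)$ has matrix and input vector
\[
J=\begin{pmatrix}-\eta_0&Sb'(i_*)\\ \eta_0&-h'(i_*)\end{pmatrix},\qquad
\frac{h_*}{\eta_0}\begin{pmatrix}-1\\1\end{pmatrix}.
\]
Since $h'(i_*)-Sb'(i_*)=a>0$, the matrix $J$ is Hurwitz and the pair is controllable.

\emph{Step 1: a critical initial state.} Start at $x(S)=(S,\ee z_*(S))$, which is interior to $\Pi$ for small $\ee$. Let $H=H(S)$ solve $J^\top H+HJ=-\mathrm{Id}$, and put $\xi=z-z_*(S(t))$. For any input, while $S\ge S_0$ and $\xi$ is small,
\[
\frac d{dt}\,\xi^\top H\xi\le-|\xi|^2+C|\xi|\big(|\xi|^2+\delta_0+\ee\big).
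\]
For small $\delta_0$ and $\ee$ it follows that
\begin{equation}\label{track}
|z-z_*(S)|\le C_0(\delta_0+\ee)\qquad\text{while }S\ge S_0,
\end{equation}
with $C_0$ independent of both.

If $S$ reaches $S_0$, then \eqref{track} places $z$ in the box $\{e\le\gamma_+/\eta_+,\ i<1\}$. The solution never leaves this box. Indeed, $di/dt\le h(1)-h(i)$ there. Also $b\le\beta_+^2/(4B)<\beta_+/2$, so on the side $e=\gamma_+/\eta_+$ we have $\dot e<\gamma_+(3/4-\eta_-/\eta_+)<0$.

Thus $V(x(S_0))<\ee$. On the other hand $V(x(S_1))>\ee$, since $\eta_+$ breaches the cap at once. By continuity there is $S_\ee\in(S_0,S_1)$ such that $x_\ee=x(S_\ee)$ satisfies $V(x_\ee)=\ee$.

Fix any input that takes $x_\ee$ to the cap, at a time $T>0$. It is optimal, so the solution is an extremal.

\emph{Step 2: switches occur at a positive rate.} We have $S(T)\ge S_0$, and \eqref{track} gives $i_*(S(T))\ge1-C_0(\delta_0+\ee)$. As $S$ is decreasing, $(S,i,\eta)$ stays within $O(\delta_0+\ee)$ of $(S_1,1,\eta_0)$ on $[0,T]$. At that point $h'(1)=\eta_0$ and $\alpha=2\eta_0$. Moreover, because $B>\beta_-$,
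\[
c=B\gamma_+/\beta_-+\Gamma>\gamma_++\Gamma=\eta_0.
\]
So $4\eta ci-\alpha^2$ is uniformly positive on $[0,T]$ when $\delta_0$ and $\ee$ are small. By \eqref{rv},
\[
r\dot v-v\dot r=r^2+\alpha rv+\eta civ^2\ge\omega_0(r^2+v^2)
\]
for some $\omega_0>0$. The vector $(r,v)$ thus rotates with angular speed at least $\omega_0$, and the input switches at least $\omega_0T/\pi-1$ times. We now fix $\delta_0$ and $\eta_\pm$.

\emph{Step 3: $T$ is at least logarithmic.} Let $\Phi(S,z)$ be the value of $i(T)$ produced by the same input from the initial state $(S,z)$. At $(S_\ee,z_*(S_\ee))$ we have $\Phi=1$ and $\nabla_z\Phi=(\mu,\mu+q)(0)$. Let $K=C\exp(CT)$, with $C$ large and independent of $\ee$. Gronwall's inequality, applied to \eqref{red} in the rescaled variables, gives $|\nabla_z\Phi|\ge1/K$ at this point.

Suppose $K\le\ee^{-1/5}$. Solutions starting within $2\sqrt\ee$ of this point stay within $2K\sqrt\ee=o(1)$ of the extremal on $[0,T]$, and hence in the region where the feedback is affine. By the variational equations, the first and second derivatives of $\Phi$ on this ball are bounded by $K$.

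Let $z_1=z_*(S_\ee)+\sqrt\ee\,\nabla_z\Phi/|\nabla_z\Phi|$. By controllability of the linearisation and the inverse function theorem, the frozen system can be steered from $z_*(S_\ee)$ to $z_1$ in unit time by an input $\eta_0+O(\sqrt\ee)$. This holds uniformly in $S_\ee$, and the input is admissible for small $\ee$. The same input takes \eqref{scaled} to within $O(\ee)$ of $(S_\ee,z_1)$. Follow it by the fixed input. Taylor's formula gives
\[
i(1+T)\ge1+\sqrt\ee/K-C'K\ee\ge1+\ee^{7/10}-C'\ee^{4/5}>1
\]
for small $\ee$. This contradicts $V(x_\ee)=\ee$. Hence $K>\ee^{-1/5}$. By Step 2, every input taking $x_\ee$ to the cap has at least $c_0\log(1/\ee)$ switches.

\emph{Step 4: the bound on $N$.} Since $\nabla_z\Phi\ne0$, there are points of $(G\cap\Pi)\setminus\M$ converging to $x_\ee$. From each of them, a bang-bang input with at most $N$ switches breaches the cap. The breach times are bounded by Lemma~\ref{lem:V}. Along a subsequence, the initial input values, the switching times and the breach times converge. The limit input has at most $N$ switches and takes $x_\ee$ to the cap. Thus $N\ge c_0\log(1/\ee)$.
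\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Extremals That Are Not on the Barrier}

For affine feedback, \cite[Proposition 6.4]{ELS} constructs the barrier from extremals ending at the points
\[
x_S=(S,\ \gamma_+\Imax/\eta_+,\ \Imax),\qquad S\le\gamma_+/\beta_-.
\]
In contrast with Theorem~\ref{thm:perfect}(iii), a whole interval of these points may have to be discarded.

\begin{proposition}\label{prop:false}
Consider the imperfect model with affine feedback and $\gamma_+<\beta_-$. There is $\delta_1>0$ such that, if $\Imax<\delta_1$ and $0<\gamma_+/\beta_--S<\delta_1$, then $x_S\in\Pi$ and every extremal ending at $x_S$ is disjoint from $\M$.
\end{proposition}
\begin{proof}
Consider the frozen system with $S=\gamma_+/\beta_-<1$, so that $i_*=1$. Start at $(e,i)=(\gamma_+/\eta_+,1)$ and apply $\eta_-$. If $i$ never exceeds $1$, then $y$ is nondecreasing. By \eqref{energy} and LaSalle's principle, the solution then converges to $(\gamma_+/\eta_-,1)$. From that point, $\eta_+$ makes $i$ exceed $1$ at once, so a sufficiently late switch to $\eta_+$ also produces $i>1$.

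In either case some input gives $i>1$ in finite time. This persists in \eqref{scaled} for small $\ee$ and nearby $S$. Hence $x_S\notin\M$. Since $\M$ is invariant under every input, no solution ending at $x_S$ can meet it.
\end{proof}

\subsection{Moderate and Strong Distancing}

The SEIR examples in \cite{ELS} use $\beta\in[0.8,1]$ and $\gamma\in[1/5,1/3]$. Theorem~\ref{thm:perfect} proves the saturation of the inputs seen there for the perfect model. Since $\beta_+\le2\beta_-$, Theorem~\ref{thm:one} applies to the imperfect model. For every cap and every interval of latency rates, the worst case therefore has at most the one switch seen there.

Now lower $\beta_-$ to $0.4$. Then $\beta_+>2\beta_-$ and $\gamma_+<\beta_-$. For any sufficiently short interval of latency rates with $7/15$ in its interior, Theorem~\ref{thm:log} shows that $N$ has order exactly $\log(1/\Imax)$ as $\Imax\to0$.

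\section{Discussion}\label{sec:disc}

For the perfect SEIR model, membership of either set is decided by a single solution. For the imperfect model with nondecreasing incidence, it is decided by a one-parameter family of solutions. An affine feedback that more than halves the contact rate can make the proportion of infectives oscillate, and a varying latency rate can amplify these oscillations. For the parameters of Theorem~\ref{thm:log}(ii), testing only bang-bang disturbances with a fixed number of switches will declare some unsafe states safe once the cap is small enough.

The upper bound covers all rate bounds with $\beta_+>2\beta_-$, whereas the lower bound is proved only for the stated ones. It remains open to classify the rate bounds for which $N$ is unbounded as $\Imax\to0$. Our comparison argument and adjoint reductions use the fact that there is one latent and one infective compartment, and models with more stages would be a natural next case.

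\end{document}
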